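# Sharp Limits of Christoffel–Nevai Screening under Compactly Supported Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yang rank prior candidates by two polynomial scores, a Nevai average and a Christoffel ratio. For the uniform prior on a cube, they show that both converge to a positive Lipschitz likelihood at rate $d^{-1/2}$ in the degree. We determine how far this extends to arbitrary compactly supported priors on $\mathbb R^m$, assuming exact moments and a continuous positive likelihood. For Lipschitz likelihoods, every such prior admits a sequence of degrees along which both $L^2$ errors are $O(\sqrt{m/d})$. The constant depends only on the support diameter and on the Lipschitz constant and minimum of the likelihood. For every $m\ge2$, one prior has errors of at least this order at all degrees $d\ge m$. Convergence along all degrees holds if the prior charges no set of finite $(m-1)$-dimensional Hausdorff measure. For $m\ge2$ this threshold is sharp. We construct a mixture of uniform distributions on $(m-1)$-dimensional cubes for which, along a geometric sequence of degrees, both scores approximate the likelihood at a reflected point. With one linear Gaussian observation, screening can then retain 99% of the prior mass and discard 99% of the posterior mass.

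**Keywords.** Bayesian inverse problems; posterior screening; Christoffel function; Nevai operator; lower bounds; Hausdorff measure.

## 1. Introduction

Screening methods use a cheap score to decide which prior candidates deserve a forward solve. Deng and Yang [4] obtain two such scores from the polynomial moments of the likelihood-weighted prior. They split the error of the Nevai score into feature, localization and pilot terms. The first and third can be controlled for very general priors. For the unfiltered scores, a rate for the localization term is proved only for the uniform distribution on $[-1,1]^m$. That rate is $d^{-1/2}$, with a constant exponential in $m$ [4, Theorem 4.3 and Corollary 4.5]. Since the method allows any measurable feature map, the law of the features may be far from uniform, and even singular. We ask whether localization is automatic for bounded features, and what rate can be guaranteed.

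The one-dimensional theory goes back to Nevai [10]. Breuer, Last and Simon [3] studied localization at individual points and gave examples where it fails on parts of the support. Lubinsky [8] proved, for every compactly supported measure on the line, convergence in Lebesgue measure on the set where the density is positive. Świderski [11] treats unbounded supports. In several variables, Kroó and Lubinsky [7] obtained ratio asymptotics of Christoffel functions under regularity assumptions. The closest results for general measures are the off-diagonal estimates of Berman and Ortega-Cerdà [2, Theorem 17] and Finski [6]. They show localization when the base point is drawn from the prior *weighted by the diagonal of the kernel*. Screening draws it from the prior itself, and we show that this changes the answer.

We prove two upper bounds and give an example limiting each. First, the rate $d^{-1/2}$ holds for every compactly supported prior along suitable degrees. Over this class, neither the exponent nor the dimension factor $\sqrt m$ can be improved, whichever degrees are chosen. Second, convergence along all degrees holds for priors of dimension greater than $m-1$. Our main construction shows that at dimension exactly $m-1\ge1$ both scores can fail on nearly all of the prior mass. They can then rank candidates far worse than random selection does.

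The upper bounds combine standard trial-polynomial arguments with a telescoping sum and a dimension count like that of [2]. The main construction perturbs a uniform measure by small masses near interpolation grids. Point-mass perturbations of multivariate kernels are studied in [1], and the Newton interpolation on lower sets that we use is classical [5]. To our knowledge, failure of localization in prior measure has not been shown before.

Section 2 establishes the universal rate and its optimality. Section 3 proves consistency above codimension one, and Section 4 gives the counterexample and its consequence for screening. Section 5 discusses scope. The two constructions are carried out in Appendix A.

## 2. Scores under a general prior

Throughout, a *prior* is a compactly supported Borel probability measure $\rho$ on $\mathbb R^m$ whose support has diameter $D>0$. A likelihood is *admissible* if it is a continuous function $L:\operatorname{supp}\rho\to(0,1]$. We write
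$$
a=\min L,\qquad Z=\int L\,d\rho,\qquad \mu^y=Z^{-1}L\rho .
$$
In the notation of [4], $\rho$ and $L$ are the feature prior $\rho_m^0$ and the feature likelihood $\bar L_m$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $\mathcal P_d$ is the space of polynomials of total degree at most $d$.

### 2.1 Score construction and localization

Let $V$ be a finite-dimensional polynomial space and $\nu$ a finite compactly supported measure. Polynomials that agree $\nu$-almost everywhere agree on $\operatorname{supp}\nu$, so $V$ has a reproducing kernel $K_V^\nu$ there. Its diagonal satisfies
$$
\mathcal K_V^\nu(\xi):=K_V^\nu(\xi,\xi)=\max\{p(\xi)^2:\ p\in V,\ \|p\|_\nu\le1\},
\tag{2.1}
$$
and $\int\mathcal K_V^\nu\,d\nu$ is the dimension of $V$ in $L^2(\nu)$. We use the subscript $d$ when $V=\mathcal P_d$, and omit the superscript when $\nu=\rho$. Thus $1=\mathcal K_0\le\mathcal K_1\le\cdots$.

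The measure $d\pi_{d,\xi}=K_d(\xi,\cdot)^2\,d\rho/\mathcal K_d(\xi)$ is a probability. The Nevai score and the Christoffel ratio of [4] are
$$
T_d(\xi)=\int L\,d\pi_{d,\xi},\qquad R_d(\xi)=\frac{\mathcal K_d^{\rho}(\xi)}{\mathcal K_d^{L\rho}(\xi)} .
$$
Localization is measured by
$$
\mathfrak m_d(\xi)=\int|\zeta-\xi|^2\,d\pi_{d,\xi}(\zeta),\qquad \mathcal V_d=\int\mathfrak m_d\,d\rho .
$$
The first assertion of the next lemma is Nevai's inequality [10, Theorem 6.2.3]. The second is a variant of estimates in [4].

**Lemma 2.1.** *For admissible $L$,*
$$
\Big(\int L^{-1}\,d\pi_{d,\xi}\Big)^{-1}\le R_d(\xi)\le T_d(\xi).
\tag{2.2}
$$
*If $\tau,\ell\ge0$ and $|L(\zeta)-L(\xi)|\le\tau+\ell|\zeta-\xi|$ on the support, then*
$$
\|T_d-L\|_\rho\le\tau+\ell\sqrt{\mathcal V_d},\qquad \|R_d-L\|_\rho\le\tau+\ell\sqrt{\mathcal V_d/a}.
\tag{2.3}
$$
*In particular, both scores converge to every admissible $L$ in $L^2(\rho)$ along any sequence of degrees on which $\mathcal V_d\to0$.*

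*Proof.* Testing (2.1) for $L\rho$ with a multiple of $K_d(\xi,\cdot)$ gives $R_d\le T_d$. For $p\in\mathcal P_d$, the reproducing property and Cauchy–Schwarz give
$$
p(\xi)^2\le\|p\|_{L\rho}^2\int L^{-1}K_d(\xi,\cdot)^2\,d\rho,
$$
which is the other half of (2.2).

The left side of (2.2) is the mean of $L$ under the probability proportional to $L^{-1}\pi_{d,\xi}$. That probability is at most $a^{-1}\pi_{d,\xi}$. By Jensen's inequality, the two ends of (2.2) therefore differ from $L(\xi)$ by at most $\tau+\ell\sqrt{\mathfrak m_d(\xi)/a}$ and $\tau+\ell\sqrt{\mathfrak m_d(\xi)}$, respectively. This proves (2.3). By uniform continuity, every $\tau>0$ is allowed for some $\ell$. ∎

Poor localization forces the diagonal of the kernel to grow.

**Lemma 2.2.** *On $\operatorname{supp}\rho$, we have $\mathfrak m_d\le D^2(1-\mathcal K_d/\mathcal K_{d+2})$.*

*Proof.* The polynomial
$$
p(\zeta)=\Big(1-\frac{|\zeta-\xi|^2}{D^2}\Big)\frac{K_d(\xi,\zeta)}{\sqrt{\mathcal K_d(\xi)}}
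$$
has degree at most $d+2$, and $p(\xi)^2=\mathcal K_d(\xi)$. Its first factor lies in $[0,1]$ on the support, so $\|p\|_\rho^2\le1-\mathfrak m_d(\xi)/D^2$. Apply (2.1). ∎

### 2.2 A universal rate and its optimality

**Theorem 2.3 (Localization for every prior).** *For every prior and every $N\ge1$,*
$$
\sum_{d=0}^{N-1}\mathcal V_d\le2D^2\log\binom{N+1+m}{m}\le2mD^2\log(N+2).
\tag{2.4}
$$
*Consequently, there is an infinite set of degrees, depending only on $\rho$, at which every admissible $\ell$-Lipschitz likelihood satisfies*
$$
\max\{\|T_d-L\|_\rho,\ \|R_d-L\|_\rho\}\le\ell D\sqrt{\frac{3m}{a\,d}} .
\tag{2.5}
$$

*Proof.* Lemma 2.2 gives $\mathfrak m_d\le D^2\log(\mathcal K_{d+2}/\mathcal K_d)$. The sum of these bounds over $d<N$ telescopes and is at most $2D^2\log\mathcal K_{N+1}$. Integrating, and using Jensen's inequality with $\int\mathcal K_{N+1}\,d\rho\le\dim\mathcal P_{N+1}$, proves (2.4). It follows that $\liminf_d d\,\mathcal V_d\le2mD^2$, and (2.3) gives (2.5). ∎

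A safe degree can thus be chosen without evaluating the likelihood. The minimizer of $\mathcal V_d$ over $d<N$ has $\mathcal V_d\le2mD^2\log(N+2)/N$. The next result shows that no rule for choosing degrees improves the order in (2.5).

**Theorem 2.4 (A lower bound at every degree).** *For every $m\ge2$ there are a nonatomic prior with $D\le\sqrt2$ and an affine admissible likelihood with $\ell=a=\frac12$ such that*
$$
\min\{\|T_d-L\|_\rho,\ \|R_d-L\|_\rho\}\ge\frac1{24}\sqrt{\frac{m-1}{d+m-1}}\qquad\text{for all }d\ge0 .
$$

*See Appendix A.1 for the proof.*

For $d\ge m$, the bounds in the two theorems agree up to an absolute factor. The exponent $1/2$ obtained in [4] is therefore the best one valid for all compactly supported priors. This is a worst-case statement, and it does not exclude faster rates for a particular prior such as the uniform one.

## 3. Consistency above codimension one

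For a Lipschitz likelihood, (2.4) shows that only $O(\log N)$ degrees below $N$ have an error above a fixed tolerance. A dimension condition removes all but finitely many of these exceptions. Let $\mathcal H^{m-1}$ denote $(m-1)$-dimensional Hausdorff measure, and let $B(\xi,r)$ be a closed ball.

**Theorem 3.1 (Consistency along all degrees).**

*(i) Suppose that $m=1$, or that $\rho(E)=0$ for every Borel set $E$ with $\mathcal H^{m-1}(E)<\infty$. Then $\mathcal V_d\to0$, and both scores converge in $L^2(\rho)$ to every admissible likelihood.*

*(ii) Suppose that $\rho(B(\xi,r))\le Ar^\kappa$ for all $\xi$ and $r>0$, where $m-1<\kappa\le m$. Put $h=2mD/(d+1)$. Then $\mathcal K_d\ge(2Ah^\kappa)^{-1}$ on the support, and*
$$
\mathcal V_d\le4AD^2h^\kappa(d+3)^{m-1}=O(d^{\,m-1-\kappa}).
$$

*Proof.* Let $h=2mD/(d+1)$ in both parts, and let $N=2\lfloor d/(2m)\rfloor+1$, so that $D/N\le h$. Since $N$ is odd,
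$$
\frac{\sin N\vartheta}{N\sin\vartheta}=P(\sin^2\vartheta)
$$
for a polynomial $P$ of degree $(N-1)/2$. For $\xi$ in the support, the polynomial $P(|\zeta-\xi|^2/D^2)^m$ belongs to $\mathcal P_d$ and equals one at $\zeta=\xi$. On the support its modulus is at most $\min\{1,h/|\zeta-\xi|\}^m$. Hence
$$
\frac1{\mathcal K_d(\xi)}\le2m\int_1^\infty\rho(B(\xi,th))\,t^{-2m-1}\,dt .
\tag{3.1}
$$
Counting the monomials of degrees $d+1$ and $d+2$ gives
$$
\int(\mathcal K_{d+2}-\mathcal K_d)\,d\rho\le2(d+3)^{m-1}.
\tag{3.2}
$$
Under the hypothesis of (ii), the right side of (3.1) is at most $2Ah^\kappa$. Lemma 2.2 and (3.2) then prove (ii).

For (i), let $G$ be the set where $\mathcal K_d/d^{m-1}\to\infty$. For each $M>0$, the same two estimates give
$$
D^{-2}\int_G\mathfrak m_d\,d\rho\le\rho\big(G\cap\{\mathcal K_d<M(d+3)^{m-1}\}\big)+\frac2M .
$$
Thus $\int_G\mathfrak m_d\,d\rho\to0$. If $m=1$, then $\mathcal K_d$ has a finite limit outside $G$. Lemma 2.2 and bounded convergence finish this case.

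Let $m\ge2$. We use the density theorem [9, Theorem 6.9]: if $\limsup_{r\to0}r^{1-m}\rho(B(\xi,r))\ge t>0$ on a Borel set $E$, then $\mathcal H^{m-1}(E)\le C_m\rho(E)/t$. By hypothesis, every such set is $\rho$-null. Therefore $\rho(B(\xi,r))=o(r^{m-1})$ for almost every $\xi$. Dominated convergence in (3.1) gives $\rho(G)=1$, and Lemma 2.1 completes the proof. ∎

Part (i) covers every absolutely continuous prior. Part (ii) extends the rate $d^{-1/2}$ of [4] to every bounded density with compact support.

## 4. Reversed screening in codimension one

### 4.1 Scores that read the likelihood at another point

Let $m\ge2$ and $n=m-1$. Let $U$ be the uniform probability on the cube
$$
S=[1,2]^n\times\{0\}\subset\mathbb R^m .
$$
Write $\xi^*=(-\xi_1,\xi_2,\dots,\xi_m)$ and $L^*(\xi)=L(\xi^*)$. The reflections of $S$ and $U$ are $S^*$ and $U^*$.

**Theorem 4.1 (Reflected scores).** *For every $m\ge2$ and $0<\varepsilon<\frac12$, there are an integer $b\ge2$ and a prior $\rho$ with the following properties.*

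*(i) The prior is a countable mixture of uniform distributions on $n$-dimensional cubes parallel to $S$. Its support contains $S\cup S^*$, and $\rho|_S=(1-\varepsilon)U$.*

*(ii) For every admissible likelihood, along the degrees $d=b^k$,*
$$
\limsup_{k\to\infty}\int|T_d-L^*|\,dU\le\varepsilon,\qquad
\limsup_{k\to\infty}\int|R_d-L^*|\,dU\le\frac{\varepsilon}{\min_SL}.
$$

*See Appendices A.2 and A.3 for the proof.*

This prior vanishes on every set of zero $\mathcal H^{m-1}$-measure. Hence the condition $\mathcal H^{m-1}(E)<\infty$ in Theorem 3.1(i) cannot be replaced by $\mathcal H^{m-1}(E)=0$.

The mechanism is as follows. A light grid on a large box prevents polynomials from growing quickly. A polynomial of degree $d$ controlled by this grid has only about $(\eta d)^n$ effective degrees of freedom on $S\cup S^*$, where $\eta$ is small. Deleting suitable grid points releases about $cd^n$ polynomials of exact degree $d$, with $c$ independent of $\eta$. These dominate the kernel. We arrange that, on $S\cup S^*$, each is an even function of $\xi_1$ times a fixed factor that is much larger on $S^*$ than on $S$. The kernel based at $\xi\in S$ then concentrates near $\xi^*$.

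### 4.2 Posterior-mass regret

For a score $s$ and a budget $0<\alpha<1$, let $A_\alpha^s$ be any set maximizing $\int_As\,d\rho$ subject to $\rho(A)=\alpha$. The set $A_\alpha^L$ is the optimal choice, and $\mu^y(A_\alpha^L)-\mu^y(A_\alpha^s)$ is the regret studied in [4]. Random selection captures posterior mass $\alpha$ on average.

**Corollary 4.2 (Nearly maximal regret).** *Let $m\ge2$ and $0<\delta<\frac12$. There are $\sigma>0$ and a prior as in Theorem 4.1 such that the likelihood*
$$
L(\xi)=\exp\{-(\xi_1-2)^2/(2\sigma^2)\}
$$
*has the following property. For all large $k$, both scores $s\in\{T_{b^k},R_{b^k}\}$, and every $\alpha\in[\delta,1-\delta]$,*
$$
\mu^y(A_\alpha^L)\ge1-\delta,\qquad \mu^y(A_\alpha^s)\le\delta .
$$

*Proof.* Put $E=S\cap\{\xi_1\ge2-\delta/4\}$ and $E'=S\cap\{\xi_1\le2-\delta/2\}$. Choose $\sigma$ so small that
$$
\int_{S\setminus E}L\,dU\le\frac\delta4\int L\,dU,
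$$
and let $a_S=\min_SL$. On $S$, the function $L^*$ is strictly decreasing in $\xi_1$. There are thus $v,g>0$ with $L^*\le v-g$ on $E$ and $L^*\ge v+g$ on $E'$. None of these choices involves $\varepsilon$.

Take the prior of Theorem 4.1, and put $G=S\cap\{|s-L^*|\ge g\}$. For large $k$, Markov's inequality gives $U(G)\le2\varepsilon/(a_Sg)$. Since $Z\ge(1-\varepsilon)\int L\,dU\ge a_S/2$,
$$
\mu^y(E^c\cup G)\le\frac\delta4+\frac{2\varepsilon+2U(G)}{a_S}.
$$
Since $s>v$ on $E'\setminus G$,
$$
\rho\{s>v\}\ge(1-\varepsilon)\Big(1-\frac\delta2-U(G)\Big).
$$
For small $\varepsilon$, the first bound is at most $\delta$ and the second exceeds $1-\delta\ge\alpha$. Up to null sets, we then have $A_\alpha^s\subset\{s>v\}\subset E^c\cup G$. This proves the second claim. The first follows because $\rho(E)\le\alpha$ and $\rho$ is nonatomic, so $\mu^y(A_\alpha^L)\ge\mu^y(E)\ge1-\delta$. ∎

**Frequency of failure.** The regret is at most $\|L-s\|_{L^1(\rho)}/Z$ by [4, Theorem 4.8]. For any nonatomic prior and admissible Lipschitz likelihood, (2.3) and (2.4) therefore allow only $O(\log N)$ degrees below $N$ with regret above a fixed positive level. Corollary 4.2 exhibits $\log_bN-O(1)$ such degrees. The logarithmic count is thus sharp.

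**One redundant feature.** The likelihood in Corollary 4.2 does not depend on $\xi_m$, and the first $m-1$ coordinates have an absolutely continuous law. By Theorem 3.1, the scores built on those coordinates are consistent. Adding the last coordinate destroys consistency, although the feature error and the pilot error are both zero.

## 5. Conclusion

For compactly supported priors and positive Lipschitz likelihoods, the localization rate of Deng and Yang persists along degrees determined by the prior. For $m\ge2$, its optimal worst-case form is $\sqrt{m/d}$. Convergence along all degrees holds above codimension one and can fail in codimension one. The assumption in [4, Theorem 4.6] that the localization error tends to zero therefore cannot be dropped, even for two bounded features and a Gaussian likelihood.

Both examples are singular priors designed for the purpose, and the support in Theorem 4.1 grows as $\varepsilon$ decreases. They do not contradict the experiments in [4]. All our statements concern population scores. We have not determined whether the rates in Theorem 3.1(ii) are optimal.

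## Appendix A. Proofs of selected results

Throughout the appendix, $n=m-1$.

### A.1 The lower bound at every degree

We first build a measure whose polynomial spaces behave like spaces of Haar functions.

**Lemma A.1.** *There is a nonatomic probability $\nu$ on $\mathbb R^n$, with support of diameter at most one, such that*
$$
\nu\{\mathcal K_d^\nu\ge\tfrac53\mathcal K_{d-1}^\nu\}\ge\frac n{n+d}\qquad\text{for all }d\ge1 .
$$

*Proof.* Put $s_d=\binom{n+d}{n}$. We construct probabilities $\nu_N$ with $N$ atoms, labelled $N,\dots,2N-1$. The atom labelled $j$ has mass $2^{-\lfloor\log_2j\rfloor}\ge1/j$. Start from a point mass. To obtain $\nu_{N+1}$, split atom $N$ into two halves, labelled $2N$ and $2N+1$. Leave the first in place, and move the second to a new point within distance $\delta_N$.

Choose this point as follows. Let $d$ be least with $s_d>N$. Some nonzero polynomial in $\mathcal P_d$ vanishes at the existing $N$ points, and we take the new point outside its zero set. By induction, the evaluations at the atoms of $\nu_N$ are linearly independent on $\mathcal P_d$ whenever $s_d\ge N$. For $N=s_d$, the degree-$d$ moment matrix of $\nu_N$ is therefore invertible, and $\mathcal K_d^{\nu_N}(x)=1/\nu_N\{x\}$ at each atom.

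Following a unit of mass through the splittings gives random points $Y_N\sim\nu_N$. Require $\delta_1\le\frac14$ and $\delta_{N+1}\le\delta_N/2$. Then $Y_N$ converges to a point $Y$ with $|Y-Y_N|\le2\delta_N$. Let $\nu$ be the law of $Y$. Its support has diameter at most one.

Each $\delta_N$ is chosen after $\nu_N$, so we may impose two further conditions. First, $\delta_N$ is less than one fifth of the least distance between atoms of $\nu_N$. Then $Y$ determines every $Y_N$, and $\nu$ is nonatomic. Second, when $N=s_d$, we take $\delta_N$ so small that
$$
0.95\le\mathcal K_d^\nu(Y)\,\nu_N\{Y_N\}\le1.05
\tag{A.1}
$$
whatever the later choices are. This is possible by continuity of the inverse moment matrix.

Now let $N=s_{d-1}$ and $N'=s_d$. Between stages $N$ and $N'$, the atoms with labels $N\le j<\min\{N',2N\}$ are split at least once. Their total mass is one if $N'\ge2N$. Otherwise it is at least $(N'-N)/N'=n/(n+d)$. When $Y_N$ is one of these atoms, (A.1) gives
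$$
\frac{\mathcal K_d^\nu(Y)}{\mathcal K_{d-1}^\nu(Y)}\ge\frac{2\cdot0.95}{1.05}>\frac53 .\qquad∎
$$

*Proof of Theorem 2.4.* Write $\xi=(x,t)\in\mathbb R^n\times\mathbb R$, and take
$$
\rho=\nu\otimes\operatorname{Unif}\{0,1\},\qquad L(x,t)=\frac{1+t}2,\qquad Z=\frac34 .
$$
Put $A=\mathcal K_d^\nu(x)$, $B=\mathcal K_{d-1}^\nu(x)$ and $\vartheta=(A-B)/(A+B)$. Kernels of degree $-1$ are zero.

On the support, $\mathcal P_d(\mathbb R^m)=\mathcal P_d(\mathbb R^n)+t\,\mathcal P_{d-1}(\mathbb R^n)$. Hence
$$
K_d\big((x,t),(x',t')\big)=K_d^\nu(x,x')+(2t-1)(2t'-1)K_{d-1}^\nu(x,x').
$$
Since $L=Z+(2t-1)/4$, we obtain
$$
T_d=Z+\frac{2t-1}4\cdot\frac{2B}{A+B},\qquad |T_d-L|=\frac\vartheta4 .
$$

The measure $L\rho$ is also a product. Its second factor gives mass $L(t)/2$ to $t$. That factor has an orthonormal basis $Z^{-1/2},\psi$ with $Z^{-1}+\psi(t)^2=2/L(t)$. Therefore $\mathcal K_d^{L\rho}=(A-B)/Z+2B/L$, and
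$$
\frac1{R_d}=\frac\vartheta Z+\frac{1-\vartheta}L,\qquad |R_d-L|=\frac{R_d\,\vartheta\,|L-Z|}{Z}\ge\frac\vartheta6 .
$$
For $d\ge1$, Lemma A.1 gives $\vartheta\ge\frac14$ on a set of mass at least $n/(n+d)$. For $d=0$ we have $\vartheta=1$. ∎

### A.2 Interpolation on a grid with deleted points

Let $z_0,z_1,\ldots=1,\frac32,\frac54,\frac74,\frac98,\ldots$ list the dyadic rationals of $[1,2)$ by increasing denominator. For $d\ge1$, the points $z_0,\dots,z_d$ are $1/(2d)$-separated. Fix an integer $r\ge1$, a number $\eta\in(0,1)$, and $H\ge8$ with
$$
e^{12m+2}(2/H)^\eta\le1 .
\tag{A.2}
$$
Identify the hyperplane $\xi_m=0$ with $\mathbb R^n$, and define on it
$$
u(x)=\prod_{j<r}(x_1-2-z_j),\qquad F(x)=(x_1^2,x_2,\dots,x_n),
$$
$$
W_d=\{u\cdot(g\circ F):g\in\mathcal P_{\lfloor d/8\rfloor}(\mathbb R^n)\},\qquad \widetilde W_d=W_d+\mathcal P_{\lfloor\eta d\rfloor}(\mathbb R^n).
$$

**Lemma A.2.** *For every $d\ge rH$ there are a subspace $E_d\subset\mathcal P_d(\mathbb R^m)$ and a set $X_d\subset[-2H,2H]^m$ of at most $(d+1)^m$ points, contained in the hyperplanes $\xi_m=Hz_j$ with $j\le d$, such that:*

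*(a) $E_d$ consists exactly of the polynomials in $\mathcal P_d$ that vanish on $X_d$. They also vanish on the hyperplanes $\xi_m=Hz_j$ with $j<d/2$.*

*(b) Restriction to $\xi_m=0$ is a bijection from $E_d$ onto $W_d$.*

*(c) Every $p\in E_d$ satisfies $\sup_{[-3H,3H]^m}|p|\le C_1^d\|p\|_U$, where $C_1$ depends only on $m$ and $H$.*

*(d) For every $p\in\mathcal P_d(\mathbb R^m)$ there is $v\in\widetilde W_d$ with*
$$
\sup_{S\cup S^*}|p-v|\le2e^{-2d}\max_{X_d}|p| .
$$

*Proof.* **The grid.** In the first coordinate, use the nodes
$$
t_{1,j}=2+z_j\quad(j<r),\qquad t_{1,r+2j}=Hz_j,\quad t_{1,r+2j+1}=-Hz_j\quad(j\ge0).
$$
In coordinates $2\le i\le m$, use $t_{i,j}=Hz_j$. Since $d\ge rH$ and $H\ge8$, the first $d+1$ nodes in each coordinate are $H/(2d)$-separated. For $\beta\in\mathbb N_0^m$, put
$$
t_\beta=(t_{1,\beta_1},\dots,t_{m,\beta_m}),\qquad \omega_\beta(\xi)=\prod_{i=1}^m\prod_{j<\beta_i}(\xi_i-t_{i,j}).
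$$

Every $p\in\mathcal P_d$ has a Newton expansion $p=\sum_{|\beta|\le d}c_\beta\omega_\beta$. Here $c_\beta$ is the tensor divided difference of $p$ on the points $t_{\beta'}$ with $\beta'\le\beta$ componentwise. For $l+1$ nodes with separation $h$, the absolute values of the weights in a divided difference sum to at most
$$
\sum_{i=0}^l\frac1{h^l\,i!\,(l-i)!}=\frac{(2/h)^l}{l!}.
$$
Consequently,
$$
|c_\beta|\le\frac{(4d/H)^{|\beta|}}{\beta!}\max_{\beta'\le\beta}|p(t_{\beta'})| .
\tag{A.3}
$$

Let $\Gamma_d$ consist of the indices with $|\beta|=d$ such that, for some integer $j\ge0$,
$$
\beta_1=r+2j,\qquad j+\sum_{i=2}^n\beta_i\le\lfloor d/8\rfloor .
$$
These satisfy $\beta_m\ge d-r-d/4\ge d/2$. Put
$$
\Lambda_d=\{|\beta|\le d\}\setminus\Gamma_d,\qquad X_d=\{t_\beta:\beta\in\Lambda_d\},\qquad E_d=\operatorname{span}\{\omega_\beta:\beta\in\Gamma_d\}.
$$
Only indices of top degree were removed, so $\Lambda_d$ is downward closed.

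**Part (a).** We have $\omega_\beta(t_{\beta'})=0$ unless $\beta\le\beta'$. Hence $E_d$ vanishes on $X_d$. Conversely, if $p$ vanishes on $X_d$, then (A.3) gives $c_\beta=0$ for all $\beta\in\Lambda_d$. The assertion about hyperplanes follows from $\beta_m\ge d/2$.

**Part (b).** For $\beta\in\Gamma_d$, we have $\omega_\beta(x,0)=e_\beta\,u(x)\,g_\beta(F(x))$, where
$$
e_\beta=\prod_{l<\beta_m}(-Hz_l),\qquad g_\beta(y)=\prod_{l<j}(y_1-H^2z_l^2)\prod_{i=2}^n\prod_{l<\beta_i}(y_i-Hz_l).
$$
Here $|e_\beta|\ge1$, and the $g_\beta$ form a Newton basis of $\mathcal P_{\lfloor d/8\rfloor}(\mathbb R^n)$.

**Part (c).** Expand $p(\cdot,0)$ in the orthonormal product Legendre basis of $U$. The bound $|P_l(y)|\le(2|y|+1)^l$ for the Legendre polynomials gives
$$
\sup_{[-2H,2H]^n}|p(\cdot,0)|\le C^d\|p\|_U,\qquad C=C(m,H).
$$
An index $\beta\in\Gamma_d$ is determined by its first $n$ entries. For $p\in E_d$, the numbers $c_\beta e_\beta$ are therefore Newton coefficients of $p(\cdot,0)$. Applying (A.3) in $n$ variables gives $|c_\beta|\le e^{nd}C^d\|p\|_U$. There are at most $2^{nd}$ coefficients, and $|\omega_\beta|\le(5H)^d$ on $[-3H,3H]^m$.

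**Part (d).** Put $M=\max_{X_d}|p|$ and $q=\sum_{\beta\in\Lambda_d}c_\beta\omega_\beta$, so that $p-q\in E_d$. On the complex polydisc of radius $H$, we have $|\omega_\beta|\le(3H)^{|\beta|}$. There, (A.3) gives
$$
|q|\le M\sum_\beta\frac{(12d)^{|\beta|}}{\beta!}\le Me^{12md}.
$$
For $\xi\in[-2,2]^m$, apply Cauchy's estimate to $z\mapsto q(z\xi)$ on $|z|\le H/2$. It shows that the homogeneous part of $q$ of degree $l$ has modulus at most $(2/H)^lMe^{12md}$ at $\xi$. By (A.2), the parts with $l>\lfloor\eta d\rfloor$ contribute at most $2e^{-2d}M$. Take for $v$ the restriction to $\xi_m=0$ of $p-q$ plus the other homogeneous parts of $q$. ∎

### A.3 Reflected scores

*Proof of Theorem 4.1.* We choose the parameters in the order $r,\eta,H,b$, independently of the likelihood. Put
$$
\lambda=(1-\varepsilon)U+\tfrac\varepsilon2U^* .
$$

**Step 1: the scores of $W_d$.** The roots of $u$ lie in $[3,4)$. On $S$ we thus have $|u|\ge1$ and $|u(\xi)/u(\xi^*)|\le(3/5)^r$. Fix $r$ so large that
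$$
\theta(\xi):=\frac{(1-\varepsilon)u(\xi)^2}{(1-\varepsilon)u(\xi)^2+\frac\varepsilon2u(\xi^*)^2}\le\frac\varepsilon3\qquad(\xi\in S).
$$

The pushforward $\bar\lambda=F_\#(u^2\lambda)$ has a bounded density on $[1,4]\times[1,2]^{n-1}$. For continuous $L:S\cup S^*\to(0,1]$, we have $F_\#(u^2L\lambda)=\bar L\bar\lambda$. Here $\bar L$ is admissible and is determined by
$$
\bar L\circ F=\theta L+(1-\theta)L^*\quad\text{on }S.
$$
In particular,
$$
|\bar L\circ F-L^*|\le\varepsilon/3\quad\text{on }S.
\tag{A.4}
$$

The map $g\mapsto u\cdot(g\circ F)$ is an isometry from $L^2(\bar\lambda)$ into $L^2(\lambda)$. Hence
$$
K_{W_d}^\lambda(\xi,\zeta)=u(\xi)u(\zeta)\,K_{\lfloor d/8\rfloor}^{\bar\lambda}(F\xi,F\zeta),
$$
and the same identity holds for the pair $L\lambda$, $\bar L\bar\lambda$. For $\xi\in S$, define
$$
T_d^W(\xi)=\frac{\int L\,K_{W_d}^\lambda(\xi,\cdot)^2\,d\lambda}{\mathcal K_{W_d}^\lambda(\xi)},\qquad R_d^W(\xi)=\frac{\mathcal K_{W_d}^\lambda(\xi)}{\mathcal K_{W_d}^{L\lambda}(\xi)}.
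$$
These are the ordinary scores of degree $\lfloor d/8\rfloor$ for $\bar L$ and the normalization of $\bar\lambda$, evaluated at $F\xi$.

Apply Theorem 3.1(ii) in dimension $n$ with $\kappa=n$, together with Lemma 2.1. Since $F_\#U\le2\bar\lambda$ and $|u|\ge1$ on $S$, we obtain
$$
T_d^W,\ R_d^W\longrightarrow\bar L\circ F\ \text{ in }L^1(U),\qquad \mathcal K_{W_d}^\lambda\ge c_0d^n\ \text{ on }S.
\tag{A.5}
$$
The constant $c_0>0$ depends only on $m$ and $\varepsilon$, because $W_d$ does not involve $\eta$ or $H$. Now fix $\eta\in(0,1)$ with
$$
\gamma:=2\eta^n/c_0\le\varepsilon^2/9,
$$
and then fix $H\ge8$ satisfying (A.2).

**Step 2: the prior.** For $d\ge rH$, parts (a) and (b) of Lemma A.2 show that
$$
Q_d(p)=\|p\|_\lambda^2+\frac1{|X_d|}\sum_{t\in X_d}p(t)^2
$$
is positive definite on $\mathcal P_d(\mathbb R^m)$. Let $\chi_d$ be the average of the uniform distributions on the cubes $t+[0,\delta_d]^n\times\{0\}$, $t\in X_d$. By continuity, we may choose $\delta_d\in(0,1)$ so small that
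$$
\tfrac12Q_d(p)\le\|p\|_\lambda^2+\|p\|_{\chi_d}^2\le2Q_d(p)\qquad(p\in\mathcal P_d).
\tag{A.6}
$$
Fix an integer $b\ge rH$ with $e^{b-1}\ge C_1^2$, and set
$$
\rho=\lambda+c\sum_{k\ge1}e^{-b^k}\chi_{b^k},
$$
where $c>0$ makes the total mass one. The support lies in $[-3H,3H]^m$, and the added cubes lie in $\{\xi_m\ge H\}$. This proves (i).

**Step 3: comparison of kernels.** Fix an admissible $L$, and let $d=b^k\to\infty$. All $o(1)$ terms below are uniform in $\xi\in S$ and in the polynomials considered.

Let $p\in E_d$. Since $b^{k-1}<d/2$, Lemma A.2(a) shows that $p$ vanishes on the supports of the earlier measures $\chi_{b^j}$, $j<k$. Since $Q_d(p)=\|p\|_\lambda^2$, (A.6) gives $\|p\|_{\chi_d}\le\|p\|_\lambda$. By Lemma A.2(c), the later measures contribute at most
$$
2c\,e^{-bd}C_1^{2d}\|p\|_U^2\le4c\,e^{-d}\|p\|_\lambda^2
$$
to $\|p\|_\rho^2$. Altogether,
$$
\int p^2\,d(\rho-\lambda)\le5c\,e^{-d}\|p\|_\lambda^2\qquad(p\in E_d).
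\tag{A.7}
$$
By Lemma A.2(b) and (2.1), it follows that
$$
\mathcal K_d^\rho\ge(1-o(1))\,\mathcal K_{W_d}^\lambda\quad\text{on }S.
\tag{A.8}
$$

For the opposite direction, let $f\in\{1,L\}$ and let $p\in\mathcal P_d$ satisfy $\|p\|_{f\rho}\le1$. Then $\|p\|_\rho^2\le1/a$, and (A.6) gives
$$
\max_{X_d}p^2\le2(d+1)^m\max\{1,e^d/c\}/a .
$$
Lemma A.2(d) supplies $v\in\widetilde W_d$ with $|p-v|=o(1)$ on $S\cup S^*$. In particular, $\|v\|_{f\lambda}\le1+o(1)$. Also $\mathcal K_{\widetilde W_d}^{f\lambda}\ge1$, because $\widetilde W_d$ contains the constants. Hence (2.1) yields
$$
\mathcal K_d^{f\rho}\le(1+o(1))\,\mathcal K_{\widetilde W_d}^{f\lambda}\quad\text{on }S.
\tag{A.9}
$$

The enlargement from $W_d$ to $\widetilde W_d$ has little effect on average. Define on $S$
$$
\Delta_f=\frac{\mathcal K_{\widetilde W_d}^{f\lambda}-\mathcal K_{W_d}^{f\lambda}}{\mathcal K_{W_d}^\lambda}.
$$
The numerator is nonnegative on $S\cup S^*$. Its integral against $f\lambda$ equals $\dim\widetilde W_d-\dim W_d\le(\eta d+1)^n$. Using $U\le2\lambda$ and (A.5), we get
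$$
\limsup_{k\to\infty}\int\Delta_f\,dU\le\frac{\gamma}{\min_Sf}.
\tag{A.10}
$$

**Step 4: the Nevai score.** Fix $\xi\in S$, and put $\varphi=K_d(\xi,\cdot)/\sqrt{\mathcal K_d(\xi)}$. Let $\psi\in E_d$ be the extension of $K_{W_d}^\lambda(\xi,\cdot)$, normalized in $L^2(\rho)$. By (A.7),
$$
\int L\psi^2\,d\rho=T_d^W(\xi)+o(1),\qquad \psi(\xi)^2=(1-o(1))\,\mathcal K_{W_d}^\lambda(\xi).
$$
The reproducing property and (A.9) give
$$
\langle\varphi,\psi\rangle_\rho^2=\frac{\psi(\xi)^2}{\mathcal K_d(\xi)}\ge\frac{1-o(1)}{1+\Delta_1(\xi)}\ge1-\Delta_1(\xi)-o(1).
$$
Both functions have norm one, and $|L-\frac12|\le\frac12$. Therefore
$$
\Big|\int L(\varphi^2-\psi^2)\,d\rho\Big|\le\tfrac12\|\varphi-\psi\|_\rho\,\|\varphi+\psi\|_\rho=\sqrt{1-\langle\varphi,\psi\rangle_\rho^2}.
$$
We conclude that
$$
|T_d-T_d^W|\le\sqrt{\Delta_1}+o(1)\quad\text{on }S.
\tag{A.11}
$$
Together with (A.4), (A.5), (A.10) and Jensen's inequality, this gives
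$$
\limsup_{k\to\infty}\int|T_d-L^*|\,dU\le\frac\varepsilon3+\sqrt\gamma\le\varepsilon .
$$

**Step 5: the Christoffel ratio.** By (2.2) and (A.11), we have $R_d\le T_d^W+\sqrt{\Delta_1}+o(1)$ on $S$. By (A.8), (A.9) and $R_d^W\le1$,
$$
R_d\ge\frac{1-o(1)}{1/R_d^W+\Delta_L}\ge R_d^W-\Delta_L-o(1)\quad\text{on }S.
$$
Applying (A.4), (A.5) and (A.10) once more,
$$
\limsup_{k\to\infty}\int|R_d-L^*|\,dU\le\frac\varepsilon3+\sqrt\gamma+\frac\gamma{\min_SL}\le\frac\varepsilon{\min_SL}.
$$
This proves (ii). ∎
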